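# An isoperimetric inequality for near-neighbour distance distributions

Claude

*Autonomous unpublished manuscript*

Draw $M$ independent points from a bounded density on $\mathbb R^m$, where $m\ge2$. Fix $k$ and $\alpha>0$, and let $M$ exceed a threshold depending only on $m$, $k$ and $\alpha$. We prove that, among all densities with a given upper bound, the $\alpha$th moment of the $k$th near-neighbour distance is least for the uniform distribution on a ball, and for no other. The inequality is exact, has a quadratic remainder and needs no regularity of the density. A threshold is necessary: when $M$ is large and $\alpha$ is a small multiple of $M$, a spherical shell does better than the ball.

**Keywords: near-neighbour distances; isoperimetric inequality; non-local perimeter; stability**

## 1. Introduction

Suppose that $M$ points are drawn independently from a density $f$ on $\mathbb R^m$, where $m\ge2$. Write $d_{M,k}$ for the distance from the first point to its $k$th nearest neighbour among the others. Extending work of Percus & Martin (1998), Evans *et al.* (2002) proved that if $f$ is smooth and positive on a compact convex body $C$, then for positive integers $\alpha$ and all $\rho>0$,

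$$\mathcal E(d_{M,k}^\alpha)=\frac{\Gamma(k+\alpha/m)}{\Gamma(k)\,(V_mM)^{\alpha/m}}\int_C f^{1-\alpha/m}+O\big(M^{-(\alpha+1)/m+\rho}\big),\tag{1.1}$$

where $V_m$ is the volume of the unit ball $B$. For a uniform distribution the main term sees only the volume of $C$. It leaves open the question of which shape brings neighbours closest together.

For $M=2$ the answer is the ball. This goes back to Blaschke (1918) and Carleman (1919), and follows from the Riesz rearrangement inequality. Symmetrization also handles many convex functions of larger samples, for all densities with a given bound (Paouris & Pivovarov 2012), but the distance to the nearest of several points is not such a function. For smooth domains, Liitiäinen *et al.* (2010) found the next term in (1.1), which for a uniform distribution is proportional to surface area. Each fixed smooth competitor therefore loses to the ball eventually. However, the sample size required depends on the competitor, so this identifies the minimizer for no value of $M$. To our knowledge the problem with $k=1$ has not been solved for any $M\ge3$, even among convex bodies.

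In this paper we solve it for all large $M$. After a dilation, any bounded density has the form $\phi/V_m$ with $0\le\phi\le1$ and $\int\phi=V_m$. We call such a function $\phi$ *admissible*, and write $\Delta(\phi)$ for its $L^1$ distance from the nearest indicator function of a unit ball. We show that for every $M\ge M_0(m,k,\alpha)$ and every admissible $\phi$,

$$\mathcal E_\phi(d_{M,k}^\alpha)\ \ge\ \mathcal E_B(d_{M,k}^\alpha)+\frac{c\,\Delta(\phi)^2}{M^{(\alpha+1)/m}},\tag{1.2}$$

where $c=c(m,k,\alpha)>0$. By (1.1), the power of $M$ is best possible for integer $\alpha$. We also obtain the following.

(i) The ball minimizes $\mathbf P(d_{M,k}>r)$ when $Mr^m$ is bounded and $r$ is sufficiently small (theorem 6.2).

(ii) The threshold $M_0$ must grow at least linearly with $\alpha$ (proposition 7.1). In particular, no rearrangement argument valid for all $M$ can prove (1.2).

We follow the familiar plan of first showing that a good competitor is close to a ball, and then using the spectral gap of the sphere (Fuglede 1989; Cicalese & Leonardi 2012; Figalli *et al.* 2015). The two steps are usually joined by a regularity theory for minimizers. We replace this by an inequality for pairs of columns, (3.1), which holds for arbitrary measurable densities.

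Throughout, $n=m-1$, $S$ is the unit sphere, $B_x(r)$ is the ball with centre $x$ and radius $r$, and $\kappa_r$ is the uniform probability density on $B_0(r)$. We often write $B$ for $1_B$. The norm of $L^2(S)$ is $\|\cdot\|$. The letters $c$ and $K$ denote positive constants which never depend on $\phi$ or $r$. Indices of sequences are suppressed.

## 2. The sampling density $\phi$

For an integrable function $g:\mathbb R^m\to[0,1]$, the *vacancy* of $g$ at $x$ is $q_g(x,r)=1-\kappa_r*g(x)$. It is continuous in $x$. Put

$$\Lambda_g(r,q)=\int g\,1\{q_g>q\},\qquad \Pi_r(g)=\int g\,q_g=\int_0^1\Lambda_g(r,q)\,dq .$$

For a bounded weight $w\ge0$ on $[0,1]$, put

$$\mathcal D_r(g;w)=\int_0^1w(q)\big(\Lambda_g(r,q)-\Lambda_B(r,q)\big)\,dq .$$

Let $t=t(q)\in(-1,1)$ be the height above which a proportion $q$ of $B$ lies, so that $t>0$ exactly when $q<\frac12$. Within a ball of radius $r$, the sphere $S$ is flat up to $O(r^2)$. Hence, uniformly in $q$,

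$$\Lambda_B(r,q)=mV_m\,t(q)_+\,r+O(r^2).\tag{2.1}$$

Also $\Lambda_B(r,q)=0$ for $q\ge q_*$, where $q_*=\frac12+O(r)$ is the vacancy of $B$ on its boundary.

The quantity $\Pi_r$ is a non-local perimeter. By the Riesz inequality and the bathtub principle (Lieb & Loss 2001, theorems 3.7 and 1.14), $\Pi_r(g)$ is at least the value of $\Pi_r$ for a ball of volume $V=\int g$. For that ball, of radius $R$ say,

$$\Pi_r\ge c\min(V,rV^{1-1/m}),\qquad d\Pi_r/dV=H(r/R),\tag{2.2}$$

where $\frac12(1+H)$ is its vacancy on its boundary. The function $H$ is smooth near $0$, and $H(0)=0$.

For admissible $\phi$, let

$$D(r)=\mathbf P_\phi(d_{M,k}>r)-\mathbf P_B(d_{M,k}>r).$$

**Lemma 2.1.** *For $r\le1$ we have $D(r)=V_m^{-1}\mathcal D_r(\phi;w_r)$, where*

$$w_r(q)=k\binom{M-1}{k}r^{mk}(1-q)^{k-1}\big(1-r^m(1-q)\big)^{M-k-1}.$$

*Proof.* The ball $B_x(r)$ has probability $\omega_x(r)=r^m(1-q_\phi(x,r))$. Therefore

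$$\mathbf P_\phi(d_{M,k}>r)=\frac1{V_m}\int\phi(x)F(\omega_x(r))\,dx,\qquad F(\omega)=\sum_{i<k}\binom{M-1}{i}\omega^i(1-\omega)^{M-1-i}.\tag{2.3}$$

The derivative of $F(r^m(1-q))$ with respect to $q$ is $w_r(q)$, and Fubini's theorem gives the result. ■

Let $\mathcal W_L$ be the class of $L$-Lipschitz weights $w:[0,1]\to[0,L]$ with $w\ge1$ on $[0,\frac34]$. Since $\Lambda_g$ is non-increasing in $q$, such weights satisfy

$$\int_{2/3}^1w\Lambda_g\,dq\ge\frac14\int_{2/3}^1\Lambda_g\,dq.\tag{2.4}$$

## 3. Convergence to a ball

We first show that no interface, however rough or diffuse, is asymptotically cheaper than a sharp flat one. Write $x=(y,z)\in\mathbb R^n\times\mathbb R$, and let $Q=(-\frac12,\frac12)^m$.

**Lemma 3.1.** *Fix $0<q<\frac12$. If $r\to0$ and $g\to1\{z<0\}$ in $L^1(Q)$, then*

$$\int_Qg\,1\{q_g>q\}\ge(t(q)-o(1))\,r.$$

*Proof.* By averaging, choose $z_0\in(\frac18,\frac38)$ so that $g$ has mass $o(r)$ in the part of $Q$ where $z_0<z<z_0+r$. Call a column $y$ *good* if it is further than $r$ from the sides of $Q$ and contains a point with $-\frac38\le z\le z_0$ and $q_g\le q$. The integral of $q_g$ over the part of $Q$ where $-\frac38<z<-\frac18$ tends to zero. The good columns therefore have measure $1-o(1)$.

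In a good column let $\psi(y)$ be the height of the highest such point, and put $a(y)=\int_{\psi(y)}^{z_0+r}g\,dz$. It suffices to show that $\int a\ge tr-o(r)$.

Take good columns $y,y'$ with $|y-y'|<r$, and let $\ell=(r^2-|y-y'|^2)^{1/2}$. The ball of radius $r$ about $(y,\psi(y))$ cuts a chord of length $2\ell$ from the column $y'$. Let $N(y,y')$ be the integral of $1-g$ along this chord. The part of the chord above $\psi(y')$ has length $\ell+\psi(y)-\psi(y')$, truncated to $[0,2\ell]$. This length and the one obtained by exchanging $y$ and $y'$ add up to $2\ell$. Hence

$$N(y,y')+N(y',y)\ge2\ell-a(y)-a(y').\tag{3.1}$$

Let $U$ be the disc of those $y'-y$ for which $\ell>tr$. By the choice of $\psi$,

$$\int N(y,y')\,dy'\le qV_mr^m=\int_U(\ell-tr).$$

Integrating (3.1) over good pairs with $y'-y\in U$ gives

$$\int_U(\ell-tr)\ge\int_U\ell-o(r^m)-|U|\int a,$$

which is the required bound. ■

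The next argument is of a standard type for non-local energies (compare Alberti & Bellettini 1998). For the facts about sets of finite perimeter, see Maggi (2012).

**Proposition 3.2.** *Consider a sequence in which $r\to0$, $\phi$ is admissible, $w\in\mathcal W_L$ and $\mathcal D_r(\phi;w)\le o(r)$. Along a subsequence, and after translations, $\phi\to1_B$ in $L^1$ and $\mathcal D_r(\phi;1)=o(r)$.*

*Proof.* By (2.1) and (2.4), $\Pi_r(\phi)=O(r)$. Since $|a-b|\le a(1-b)+b(1-a)$ on $[0,1]^2$, it follows that

$$\iint\kappa_r(x-y)|\phi(x)-\phi(y)|=O(r),\qquad\int\phi(1-\phi)=O(r).$$

A mollification of $\phi$ at scale $r$ thus has gradient bounded in $L^1$. By the coarea formula, one of its level sets $E$ has bounded perimeter and satisfies $\|\phi-1_E\|_1=O(r)$.

Let $b_1\ge b_2\ge\cdots$ be the volumes of $E$ in the cubes of the unit lattice. The Sobolev inequality in each cube gives $\sum b_i^{1-1/m}\le K$, so $\sum_{i>j}b_i\le Kj^{-1/m}$. Group together the cubes which stay a bounded distance apart, and apply compactness and a diagonal argument. We obtain at most countably many mutually diverging sequences of translations. Along these, $\phi$ converges locally to the indicators of sets $E_i$ of finite perimeter, and $\sum|E_i|=V_m$.

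By De Giorgi's structure theorem and the Vitali covering theorem, all but an arbitrarily small part of the reduced boundary of $E_i$ can be covered by finitely many disjoint cubes with two properties. After rescaling, $E_i$ is arbitrarily close to a half-space in each cube, and its perimeter there is arbitrarily close to the area of a face. Lemma 3.1 and the isoperimetric inequality give, for $q<\frac12$,

$$\liminf\frac{\Lambda_\phi(r,q)}r\ge t(q)\sum_i\operatorname{Per}(E_i)\ge t(q)\,mV_m .$$

The last inequality is strict unless there is a single non-null $E_i$ and it is a ball. By Fatou's lemma and the hypothesis, this must be the case.

By dominated convergence, $\int(\Lambda_\phi-\Lambda_B)_-\,dq=o(r)$. The hypothesis and (2.4) then give the same bound for the positive part. ■

## 4. Densities close to a ball

From now on we use the coordinates $\theta=x/|x|$ and $z=(|x|^m-1)/m$, and call $z$ the *height*. Then $dx=dz\,d\theta$ and $B=\{z<0\}$. For a second direction $\theta'$, we write $\gamma$ for its angle from $\theta$ and $\xi$ for the unit tangent at $\theta$ pointing towards it. In §§4 and 5 a prime denotes evaluation at $\theta'$. The mean over the cap $\gamma<\rho$ is written $\langle\cdot\rangle_\rho$.

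In these two sections $\epsilon$ is small, $0<r\le\epsilon$, and $g:\mathbb R^m\to[0,1]$ equals $1_B$ wherever $||x|-1|>3\epsilon$. Define

$$v(\theta)=\int(g-1_B)\,dz,\qquad\beta(\theta)=\min\Big(r^2,\int\big|g-1\{z<v(\theta)\}\big|\min(|z-v(\theta)|,r)\,dz\Big).$$

Thus $v=O(\epsilon)$ is the height which the mass on a ray would reach if it were packed down, and $\beta$ measures how far it is from being packed. With $\Phi_r(x)=\min(x^2,r|x|)$, the *excess* of $g$ is

$$\mathcal X_r=\frac1r\int_S\beta+\frac1r\int_S\langle\Phi_r(v-v')\rangle_r+r\int|g-1_B|\,|z|\,dx .$$

We shall use two elementary facts. On each ray,

$$\int|g-1_B||z|\,dz=\tfrac12v^2+\int\big|g-1\{z<v\}\big|\,|z-v|\,dz,\tag{4.1}$$

so $r\|v\|^2\le2\mathcal X_r$. Also, for $0\le f\le1$ and $\lambda\le r$,

$$\int f\min(|z-z_0|,r)\,dz\le\lambda^2\quad\Longrightarrow\quad\int f\,dz\le3\lambda.\tag{4.2}$$

**Lemma 4.1.** $\ \mathcal X_r\le K\big(\mathcal D_r(g;1)_++r|\int_Sv|+r\|v\|^2\big)$.

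*Proof.* We use the calibration identity for non-local perimeters (Cabré 2020; Pagliari 2020), with concentric spheres as leaves. Ordering each pair of points by distance from the origin gives

$$\Pi_r(g)=\int g(x)H(r/|x|)\,dx+2\mathcal I,\qquad\mathcal I=\iint_{|y|>|x|}\kappa_r(x-y)\,g(y)(1-g(x)).$$

For the ball, $\mathcal I=0$. Near $S$, the function $H(r/|x|)$ and its derivative are $O(r)$. Hence

$$2\mathcal I\le\mathcal D_r(g;1)+Kr\Big|\int_Sv\Big|+Kr\int|g-1_B||z|\,dx.\tag{4.3}$$

We claim that the first two terms of $\mathcal X_r$ are at most $K\mathcal I$. Note that points near $S$ whose directions and heights both differ by less than $r/2$ are within distance $r$.

For the second term, $v'-v-y\le\int g(z+y,\theta')(1-g(z,\theta))\,dz$. Integrating positive parts over $0<y<r/2$ and symmetrizing gives $\int\langle\Phi_r(v-v')\rangle_{r/2}\le Kr\mathcal I$. Bisecting arcs replaces the radius $r/2$ by $r$.

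For the first term, let $\bar g(z)$ be the mean of $g$ over a cap of radius $\ell=r/4$, and put

$$i=\iint_{0<z_2-z_1<2\ell}\bar g(z_2)(1-\bar g(z_1)).$$

The integral of $i$ over the centre of the cap is at most $Kr\mathcal I$. It is therefore enough to show that the mean of $\beta$ over the cap is at most $Ki$. Since $\beta\le r^2$, we may assume that $i\le\ell^2/16$.

Choose $z_0$ with $\int_{z_0}^{z_0+\ell}\bar g=\int_{z_0-\ell}^{z_0}(1-\bar g)$. For $j\ge0$ let $h_j$ be the integral of $1-\bar g$ over $(z_0-(j+1)\ell,z_0-j\ell)$. Then

$$h_0^2\le i,\qquad\sum_jh_{j+1}(\ell-h_j)\le i.$$

By induction $h_j\le\ell/4$ for all $j$, so $\sum_{j\ge1}h_j\le2i/\ell$. For $z_0-\ell<z<z_0$ we have $\int_z^{z_0}\bar g\ge z_0-z-h_0$, whence

$$\int_{z_0-\ell}^{z_0}(1-\bar g)(z_0-z)\,dz\le i+h_0^2.$$

The same argument applies above $z_0$. Thus

$$\beta_0(\theta)=\int\big|g-1\{z<z_0\}\big|\min(|z-z_0|,r)\,dz$$

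has mean at most $Ki$ over the cap. Where $\beta_0\le r^2$, (4.2) gives $|v-z_0|\le\int|g-1\{z<z_0\}|\,dz\le3\sqrt{\beta_0}$. It follows that $\beta\le K\beta_0$ on every ray, which proves the claim.

Finally, the last integral in (4.1) is at most $K\epsilon^2\beta/r^2$. The third term of $\mathcal X_r$ is therefore at most $\frac12r\|v\|^2+K\epsilon^2\mathcal I$. Substituting this into (4.3) completes the proof. ■

**Lemma 4.2.**

(i) *If $r\le R\le1$, then $\mathcal X_R\le K(R/r)^3\mathcal X_r$.*

(ii) *Along any sequence with $\epsilon\to0$ and $\mathcal X_r\le r\delta^2$, where $\delta>0$, the functions $v/\delta$ are precompact in $L^2(S)$.*

*Proof.* We divide arcs into $j$ equal steps. The geodesic flow preserves the measure $d\theta\,d\xi$, so the increments of $v$ over these steps are identically distributed. Part (i) follows on taking $j=\lceil R/r\rceil$, because $\Phi_r(\sum x_i)\le j^2\sum\Phi_r(x_i)$ and $\Phi_R\le(R/r)\Phi_r$, while $\beta$ grows by a factor of at most $(R/r)^2$.

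For (ii), consider arcs of length less than $r$. The increments not exceeding $r$ have $L^2$ norm at most $r\delta$, and the others have $L^1$ norm at most $r\delta^2$. Fix a small $\rho>0$. On arcs of length less than $\rho$ we obtain $|v-v'|\le Y_1+Y_2$, where $Y_1$ has $L^2$ norm at most $K\rho\delta$ and $Y_2$ has $L^1$ norm at most $K\rho\delta^2$. As $|v|\le K\epsilon$,

$$\int\langle(v-v')^2\rangle_\rho\le K(\rho^2+\epsilon)\delta^2.$$

So $v/\delta$ is within $K\rho+o(1)$ of its mean over caps of radius $\rho$. This averaging operator is compact, $v/\delta$ is bounded in $L^2$, and $\rho$ is arbitrary. ■

## 5. The level sets of the vacancy

We now repeat the argument of lemma 3.1 on rays, keeping the errors small compared with $\mathcal X=\mathcal X_r$. Fix $0<\eta\le\frac14$. Constants in this section may depend on $\eta$, and $\epsilon$ is small in terms of $\eta$.

Define $A_0\ge0$ by

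$$A_0^2=\beta+r^2v^2+\big\langle\beta'+\min(|v-v'|,r)^2\big\rangle_{4r}.$$

Call $\theta$ *good* if $A_0\le c_1r$, where $c_1$ is a sufficiently small constant, and *bad* otherwise. Put $A=A_0$ on good directions, $A=\epsilon$ on bad ones, and $\hat A=\min(A,r)$. By lemma 4.2(i), $\int A_0^2\le Kr\mathcal X$. Hence

$$|\text{bad}|\le K\mathcal X/r,\qquad\int\hat A^2\le Kr\mathcal X,\qquad\int A\hat A\le K\epsilon\mathcal X,\qquad\int A^2\le K\epsilon^2\mathcal X/r.\tag{5.1}$$

Moreover,

$$|v-v'|\le K(A+A')\qquad(\gamma\le2r).\tag{5.2}$$

This is trivial if either direction is bad. Otherwise it follows by comparing both with a suitable third direction within $r$ of $\theta$.

Two points with heights $z_1,z_2$ and radii $s_1,s_2$ are within distance $r$ when $\gamma<\Theta(z_1,z_2)$, where

$$4\sin^2(\Theta/2)=\frac{(r^2-(s_1-s_2)^2)_+}{s_1s_2}.\tag{5.3}$$

Let $Z(z_1,\gamma)$ be the height at which the ray $\theta'$ leaves the ball of radius $r$ about $(z_1,\theta)$.

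Let $\eta\le q\le q_*$ and $y=O(\epsilon)$. The ball $\{z<y\}$ has vacancy $q$ at a unique height $y-e(y)$. The two spheres involved meet transversally, so after rescaling by $r$ the implicit function theorem gives

$$e(y)=tr(1+my)^{n/m}+O(r^2).\tag{5.4}$$

The same error bound holds for the first two derivatives in $y$ and $q$. Note that $e(0)\ge0$ and $\Lambda_B=|S|\,e(0)$. Put $\gamma_q(y)=\Theta(y-e(y),y)$. Then $\gamma_q(y)/r$ is smooth in $(q,y,r)$, and equals $b=(1-t^2)^{1/2}$ when $y=r=0$.

If $q\le\frac12$, then $e(y)>0$. If $q>\frac12$, then $t=O(r)$, so $e(y)\ge-K\epsilon r^2$. By (5.3), $\Theta(z_1,\cdot)$ is non-increasing above the height $z_1-r^2/4$. The part of the small ball outside $\{z<y\}$ therefore lies over the cap $\gamma<\gamma_q(y)$, and

$$\int_{\gamma<\gamma_q(y)}\big(Z(y-e(y),\gamma)-y\big)\,d\theta'=qV_mr^m.\tag{5.5}$$

Returning to $g$, let $\psi(\theta)=O(\epsilon)$ be the greatest height on the ray $\theta$ at which $q_g\le q$. Define $y(\theta)$ by $y-e(y)=\psi$, and put

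$$a=\min\Big(3r,\int_\psi^\infty g\,dz\Big),\qquad\zeta=a-e(y),\qquad h=\psi+a-v.$$

Then $\Lambda_g\ge\int_Sa$ and $y=v+h-\zeta$.

**Lemma 5.1.** *We have $|y-v|+|h|\le KA$ and $|\zeta|\le K\hat A$. On good directions, $h\ge0$ and $\int_\eta^{q_*}h\,dq\le KA^2/r$. If in addition $q\le\frac12-\eta$, then $h\le KA^2/r$.*

*Proof.* For bad directions the bounds are trivial, so let $\theta$ be good. By (4.2), the integral of $|g-1\{z<v(\theta)\}|$ over an interval of length at most $3r$ in the ray $\theta'$ is at most $K(\sqrt{\beta'}+\min(|v-v'|,r))$. At $(\psi,\theta)$ the vacancy of $g$ is exactly $q$. The vacancy of the ball $\{z<v(\theta)\}$ there is thus $q+O(A/r)$.

The vacancy of a concentric ball at this point decreases with the height of its boundary, at a rate of at least $c/r$ while it lies in $[\eta/2,\frac34]$. As $c_1$ is small, $|y-v|\le KA$. Since $r|v|\le A$, this gives $\psi=v-e(0)+O(A)$.

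It follows that $a<3r$ and $h=\int_{z<\psi}(1-g)\,dz$. Because $e(0)\ge0$, (4.2) gives $h\le KA$, and the bound on $\zeta$ follows. If $q\le\frac12-\eta$, then $\psi\le v-cr$ and so $h\le K\beta/r$.

Finally, $|\partial e(0)/\partial q|\ge cr$. A height $z$ can lie below $\psi$ only if $z\le v+KA$, and then only for a set of $q$ of measure at most $K\min(|z-v|+A,r)/r$. Hence $\int h\,dq\le K(\beta+A^2)/r$. ■

Put $\gamma_\theta=\gamma_q(y(\theta))$, and let $\nu(\theta)\asymp r^{-n}$ be the reciprocal of the area of the cap $\gamma<\gamma_\theta$. Define

$$Y(\theta,\theta')=\int_{\psi'}^\infty1\{\gamma<\Theta(\psi,z)\}\,dz-a',\qquad G_q(\theta)=\nu\int\big(Y_+-1\{\gamma<\gamma_\theta\}Y\big)\,d\theta'\ \ge0.$$

**Lemma 5.2.** *For measurable $0\le w\le1$,*

$$\int_\eta^{q_*}w(\Lambda_g-\Lambda_B)\,dq\ge\int_\eta^{q_*}w\Big((1-Kr)\int_SG_q-\tfrac12ntr\|v\|^2\Big)dq-K\sqrt\epsilon\,\mathcal X-Kr\Big|\int_Sv\Big|.$$

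*Proof.* The ball of radius $r$ about $(\psi,\theta)$ cuts a chord from the ray $\theta'$, along which the integral of $1-g$ is at least $Y_+$. Hence $\int Y_+\,d\theta'\le qV_mr^m$. For $\gamma<\gamma_\theta$ we have

$$Y\ge(Z(\psi,\gamma)-y)-\zeta+\Omega,\qquad\Omega(\theta,\theta')=a-a'+\int_{\psi'}^{\psi}1\{\gamma<\Theta(\psi,z)\}\,dz.\tag{5.6}$$

Equality holds in (5.6) for any $\gamma$ for which the chord contains the height $\psi$. Integrating over the cap and using (5.5), we find

$$\zeta\ge G_q+\nu\int_{\gamma<\gamma_\theta}\Omega\,d\theta'.\tag{5.7}$$

The function $\Omega$ is nearly antisymmetric, and we claim that the last term of (5.7) has integral $O(\sqrt\epsilon\,\mathcal X)$ over $S$. Combine the pairs $(\theta,\theta')$ and $(\theta',\theta)$, labelled so that $A\ge A'$. Their joint contribution is

$$\big(\nu1\{\gamma<\gamma_\theta\}-\nu'1\{\gamma<\gamma_{\theta'}\}\big)\Omega(\theta,\theta')+\nu'1\{\gamma<\gamma_{\theta'}\}\big(\Omega(\theta,\theta')+\Omega(\theta',\theta)\big).$$

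By (5.2) and lemma 5.1, $|y-y'|+|\psi-\psi'|\le KA$ and $|\Omega|\le K\hat A$. So $|\nu-\nu'|\le Kr^{-n}A$ and $|\gamma_\theta-\gamma_{\theta'}|\le KrA$. For fixed $\theta$, the first term therefore has integral $O(A\hat A)$ over $\theta'$. For the second term,

$$\Omega(\theta,\theta')+\Omega(\theta',\theta)=\int_0^{\psi-\psi'}\big(1\{\gamma<\Theta(\psi,\psi-x)\}-1\{\gamma<\Theta(\psi'+x,\psi')\}\big)\,dx.$$

The two pairs of heights differ by a common shift of size $O(A)$. By (5.3), the integrand vanishes unless $|x|\le K\hat A$ and $|\gamma^2-\Theta(\psi,\psi-x)^2|\le Kr^2A$. This confines $\theta'$ to an annulus depending only on $\theta$ and $x$. If $\theta$ is good, then $\Theta\ge r/2$ and the annulus has area $O(r^nA)$. If $\theta$ is bad, its area is $O(r^n\sqrt\epsilon)$. The claim now follows from (5.1).

By (5.4), the first derivative of $e$ at $0$ is a number $e_1=O(r)$, and the second derivative is $-ntr+O(\epsilon r)$ throughout. Since $y=v+h-\zeta$,

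$$\Lambda_g-\Lambda_B\ge\int_S(\zeta+e(y)-e(0))=(1-e_1)\int_S\zeta+e_1\int_S(v+h)-\tfrac12\big(ntr+O(\epsilon r)\big)\|y\|^2.$$

Lemma 5.1 and (5.1) give $r\|y\|^2=r\|v\|^2+O(\epsilon\mathcal X)$ and $r\iint|h|\,d\theta\,dq=O(\epsilon\mathcal X)$. Together with (5.7), this proves the lemma. ■

For small $q$ the caps degenerate, but a cruder bound will suffice.

**Lemma 5.3.** *For $0<q\le\frac14$ we have $\Lambda_g-\Lambda_B\ge-K(\mathcal X+r|\int_Sv|)$, where $K$ depends only on $m$.*

*Proof.* Use the good directions for $\eta=\frac14$, and define $\psi$ as before. It is non-decreasing in $q$, so $\psi\le v-c_2r$ on good directions, for some $c_2>0$.

Let $B$ have vacancy $q$ at height $-e_0$, and put $\gamma_0=\Theta(-e_0,0)\le(1-c)r$. The function

$$\bar Z(z)=\langle Z(z,\gamma)-Z(-e_0,\gamma)\rangle_{\gamma_0}$$

has first derivative $1+O(r)$ and second derivative $O(r)$, uniformly in $q$. This is seen from the exit radius $s\cos\gamma+(r^2-s^2\sin^2\gamma)^{1/2}$, where $s$ is the radius of the centre.

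Let $\theta$ be good and $\gamma<\gamma_0$, and let $T$ be $v'-v$ truncated to $[-r,r]$. The chord in the ray $\theta'$ begins below $\psi$. The integral of $1-g$ along it is therefore at least

$$\Big(Z(\psi,\gamma)-v'-\int_{z<v-c_2r}(1-g(z,\theta'))\,dz\Big)_+\ \ge\ Z(\psi,\gamma)-v-T-K(\beta'+T^2)/r.$$

Indeed, if $|v'-v|\le c_2r/2$ and $\beta'<r^2$, the integral on the left is at most $K\beta'/r$. In all other cases the right side is negative for large $K$.

Put $J=\langle T\rangle_{\gamma_0}$ and $E=\langle\beta'+T^2\rangle_{\gamma_0}$. Averaging over the cap gives $\bar Z(\psi)\le v+J+KE/r$. Inverting $\bar Z$, we obtain a constant $\lambda=1+O(r)$ such that

$$\int_\psi^\infty g\,dz\ge v-\psi\ge e_0+(1-\lambda)v-\lambda J-KE/r-Krv^2.$$

The last expression is always $O(r)$, so on bad directions it exceeds the first by at most $Kr$. By antisymmetry $\int J=0$, and $\int E\le Kr\mathcal X$ by (5.1) and (5.2). Integration over $S$ completes the proof. ■

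It remains to extract a Dirichlet integral from $G_q$. We do so by tilting the caps.

**Lemma 5.4.** *Let $X$ be a fixed smooth tangent field on $S$, and let $w\ge0$ be a fixed continuous function with compact support in $(\eta,\frac12-\eta)$. Along any sequence with $\epsilon\to0$, $\delta\to0$ and $\mathcal X\le r\delta^2$,*

$$\int w\int_SG_q\,dq\ge r\delta^2\Big(\int wt\,dq\Big)\int_S\Big(-\frac v\delta\operatorname{div}X-\frac12|X|^2\Big)-o(r\delta^2).$$

*Proof.* Put $\gamma^*=\gamma_q(v(\theta))=\gamma_\theta+O(rA)$ and $\sigma=-\delta tr\,\xi\cdot X(\theta)$. Then

$$G_q\ge\nu\int\big(1\{\gamma<\gamma^*+\sigma\}-1\{\gamma<\gamma_\theta\}\big)Y\,d\theta'.$$

The bracket vanishes unless $|\gamma-\gamma_\theta|\le Kr(\delta+A)$. In this range (5.6) is an equality, and

$$Z-y=-(b/t+o(1))(\gamma-\gamma_\theta),\qquad\nu\,d\theta'=\frac{n+o(1)}{br}\,d\gamma\,d\xi,$$

where $d\xi$ has total mass one.

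We make two replacements. To estimate each, assign a pair to the direction with the larger value of $A$, and integrate over the other direction. Since $|\gamma_\theta-\gamma_{\theta'}|\le Kr\max(A,A')$, the latter is confined to an annulus about the former.

First, replace $\gamma_\theta$ by $\gamma^*$ in the bracket. Between these angles $|Y|\le K\max(\hat A,\hat A')$, so the total error is $O(\int A\hat A)=o(r\delta^2)$.

Second, replace $\Omega$ by $-T$, with $T$ as in lemma 5.3. If both directions are good, the chord contains $\psi'$ and $\Omega=v-v'+h-h'$. By lemma 5.1, $|\Omega+T|\le K\max(\hat A,\hat A')^2/r$, and this bound is trivial if either direction is bad. The total error is $O(\int(\delta+A)\hat A^2/r)=o(r\delta^2)$.

We are left with the integral of

$$\nu\big(1\{\gamma<\gamma^*+\sigma\}-1\{\gamma<\gamma^*\}\big)\big((Z-y)-\zeta-T\big),$$

whose three terms we take in turn.

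The mean of $\sigma^2$ over $\xi$ is $\delta^2t^2r^2|X|^2/n$. The term $Z-y$ therefore contributes $-\frac12tr\delta^2\int|X|^2$, with an error $o(r\delta^2)+O(r\delta\int A)=o(r\delta^2)$.

Since $\sigma$ is odd in $\xi$, the term $\zeta$ contributes $O(\delta^2\int\hat A)=o(r\delta^2)$.

In the last term $T$ does not depend on $q$, so we integrate against $w\,dq$ first. As a function of $q$, the ratio $\gamma^*/r$ tends to $b$ in $C^1$, uniformly in $\theta$, and $db/dq>0$. The result is

$$\delta r^{-n}\iint_{\gamma<r}\big(\chi(\gamma/r)\,\xi\cdot X(\theta)+o(1)\big)T\,d\theta'd\theta,\qquad\chi(b(q))=\frac{w(q)t(q)}{V_nb^n\,db/dq}.$$

We have $\int\langle|T|\rangle_r=O(r\delta)$ and $\int\langle|T-(v'-v)|\rangle_r\le\mathcal X$. At a cost of $o(r\delta^2)$, we may thus drop the $o(1)$ and replace $T$ by $v'-v$. For fixed $\gamma$, the invariance of $d\theta\,d\xi$ under the geodesic flow moves the difference onto $X$:

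$$\iint\xi\cdot X(\theta)\,(v'-v)\,d\xi\,d\theta=-\frac\gamma n\int_Sv\operatorname{div}X+O(\gamma^2\delta).$$

Since $V_n\int\chi(b)b^n\,db=\int wt\,dq$, the last term contributes $-r\delta(\int wt\,dq)\int v\operatorname{div}X+o(r\delta^2)$. ■

## 6. Minimality of the ball

**Proposition 6.1.** *Consider a sequence in which $r\to0$, $\phi$ is admissible, $\Delta(\phi)>0$, $w\in\mathcal W_L$ and $\mathcal D_r(\phi;w)\le o(r)$. Put $\mathcal G=\mathcal D_r(\phi;1)$. Along a subsequence, and after translations, the following hold with $K$ and $r_1>0$ depending only on $m$.*

(i) *The integral $I=\int|\phi-1_B|\min(||x|-1|,1)\,dx$ satisfies $I+\|\phi-1_B\|_1^2\le K\mathcal G/r$.*

(ii) $\mathcal D_r(\phi;w)\ge\mathcal G/5$.

(iii) *If $r\le R\le r_1$ and $0\le\tilde w\le1$, then $\mathcal D_R(\phi;\tilde w)\ge-K(R/r)^3\mathcal G$.*

*Proof.* By proposition 3.2 and the Riesz inequality, we may assume that $\phi\to1_B$ in $L^1$ and $0\le\mathcal G=o(r)$. Move the origin to a maximum of $\phi*e^{-|x|^2}$. These translations tend to zero, and afterwards

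$$\int(\phi-1_B)\,xe^{-|x|^2}dx=0.\tag{6.1}$$

**Step 1: truncation.** Put $N=\min(1/r,\|\phi-1_B\|_1^{-1/m})$ and $\epsilon=N^{-1/4}$, so that $r\le\epsilon\to0$. Let $\phi^s$ equal $\phi$ where $||x|-1|\le s$, and $1_B$ elsewhere. Put $\tau(s)=\|\phi-\phi^s\|_1$.

Write $\phi=\phi^s+g_1-g_2$, where $g_1$ is the mass outside the shell and $g_2$ is the missing mass inside it. Expanding the quadratic functional $\Pi_r$ gives

$$\Pi_r(\phi)\ge\Pi_r(\phi^s)+\Pi_r(g_1)+\Pi_r(g_2)-2\int g_1\,\kappa_r*\phi^s-2\int g_2\,(1-\kappa_r*\phi^s).$$

By (2.2), it follows that

$$\mathcal G\ge\mathcal D_r(\phi^s;1)+cNr\tau(s)-2(\tau(s)-\tau(s+r)),\tag{6.2}$$

and also that $\mathcal D_r(\phi^s;1)\ge-Kr\tau(s)$. Averaging over $\epsilon<s<2\epsilon$ gives

$$Nr\tau(2\epsilon)\le K\big(\mathcal G+r\tau(\epsilon)/\epsilon\big).\tag{6.3}$$

By the Hardy–Littlewood maximal inequality, there is an $s\in[2\epsilon,3\epsilon]$ such that $\tau(s)-\tau(s+R)\le KR\tau(2\epsilon)/\epsilon$ for all $R>0$. We apply §§4 and 5 to $g=\phi^s$, and define $\delta\ge0$ by

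$$r\delta^2=\mathcal X_r+\mathcal G.$$

The third term of the excess gives $\tau(\epsilon)\le\tau(2\epsilon)+K\mathcal X_r/(r\epsilon)$. Inserting this into (6.3), we get

$$\tau(2\epsilon)\le K\epsilon^2\delta^2.\tag{6.4}$$

Hence $I\le K\delta^2$. Splitting at $||x|-1|=\sqrt I$ shows that $\|\phi-1_B\|_1^2\le KI$. In particular, $\delta>0$.

For $0\le\tilde w\le1$ we have $\int\tilde w\Lambda_g\,dq=\int g\,W(q_g)$, where $W(q)=\int_0^q\tilde w$. At radius $R$ the last integrand vanishes unless $||x|-1|\le s+R$. Comparing it with $\phi W(q_\phi)\ge0$ on this set, we obtain

$$\mathcal D_R(\phi;\tilde w)\ge\mathcal D_R(g;\tilde w)-2(\tau(s)-\tau(s+2R))\ge\mathcal D_R(g;\tilde w)-K\epsilon R\delta^2.\tag{6.5}$$

Also $|\int v|\le\tau(s)=o(\delta^2)$. Lemma 4.1 and (6.5) now give

$$r\delta^2\le K(\mathcal G+r\|v\|^2),\tag{6.6}$$

and so $\delta\to0$.

**Step 2: the spectral gap.** By lemma 4.2 we may assume that $v/\delta\to u$ in $L^2(S)$. From (6.1), $\int v\theta\,d\theta=O(I+\tau(s))=O(\delta^2)$. Thus $u$ has no spherical harmonics of degree $0$ or $1$. All higher degrees have Laplace eigenvalue at least $2m$. Taking for $X$ the gradients of the partial sums of $u$, we find

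$$\sup_X\int_S\big(-u\operatorname{div}X-\tfrac12|X|^2\big)\ge m\|u\|^2.$$

Let $\tilde w$ be a bounded sequence of non-negative weights, converging uniformly on $[0,\frac12]$ to a continuous positive function $w_\infty$. Use lemma 5.3 for $q<\eta$, lemma 5.2 for $\eta\le q\le q_*$, and $\Lambda_B=0$ for $q>q_*$. Bound the term in $G_q\ge0$ by lemma 5.4, applied to $(1-\eta)w_\infty$ times a cut-off function. Pass to the limit along the sequence, take the supremum over $X$, and then let $\eta\to0$. With (6.5), this yields

$$\liminf\frac{\mathcal D_r(\phi;\tilde w)}{r\delta^2}\ge\Big(m-\frac n2\Big)\|u\|^2\int_0^{1/2}w_\infty t\,dq\ \ge0.\tag{6.7}$$

**Step 3: conclusion.** With $\tilde w=1$, (6.7) gives $\liminf\mathcal G/(r\delta^2)\ge c\|u\|^2$. Combined with (6.6), this shows that eventually $r\delta^2\le K\mathcal G$, which proves (i).

By (2.4),

$$\mathcal D_r(\phi;w)\ge\tfrac14\mathcal G+\mathcal D_r\big(\phi;(w-\tfrac14)1_{[0,2/3]}\big).$$

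Along a subsequence $w$ converges uniformly, and (6.7) then shows that the last term is at least $-o(\mathcal G)$. This proves (ii).

For (iii), apply lemmas 5.2 and 5.3 at radius $R$, with $\eta=\frac14$ and with $\max(\epsilon,R)$ in place of $\epsilon$. They give $\mathcal D_R(g;\tilde w)\ge-K(\mathcal X_R+R|\int v|)$. Lemma 4.2(i) and (6.5) complete the proof. ■

**Theorem 6.2.** *Given $m\ge2$, $k\ge1$ and $\lambda>0$, there exists $r_0>0$ with the following property. If $M>k$, $0<r\le r_0$ and $Mr^m\le\lambda$, then every admissible $\phi$ satisfies*

$$\mathbf P_\phi(d_{M,k}>r)\ge\mathbf P_B(d_{M,k}>r),$$

*with equality only if $\phi$ is almost everywhere the indicator of a ball.*

*Proof.* In this range a constant multiple of $w_r$ lies in $\mathcal W_L$, where $L=L(k,\lambda)$. If the theorem were false, lemma 2.1 would supply a sequence as in proposition 6.1 with $\mathcal D_r(\phi;w)\le0$. This contradicts parts (i) and (ii) of that proposition. ■

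### (*a*) *Main theorem*

**Theorem 6.3.** *Given $m\ge2$, $k\ge1$ and $\alpha_0>0$, there exist $M_0$ and $c>0$ such that, for all $M\ge M_0$, all $0<\alpha\le\alpha_0$ and all admissible $\phi$,*

$$\mathcal E_\phi(d_{M,k}^\alpha)\ge\mathcal E_B(d_{M,k}^\alpha)+\frac{c\,\alpha\,\Delta(\phi)^2}{M^{(\alpha+1)/m}}.\tag{6.8}$$

*In particular, for such $M$ and $\alpha$, balls are the only minimizers among uniform distributions on measurable sets of a given volume.*

*Proof.* Put $\varrho=M^{-1/m}$. The difference of the two moments is $\alpha\int_0^\infty R^{\alpha-1}D(R)\,dR$. If the theorem is false, there is a sequence with $M\to\infty$, $\Delta(\phi)>0$ and

$$\int_0^\infty R^{\alpha-1}D(R)\,dR\le o\big(\varrho^{\alpha+1}\Delta(\phi)^2\big).\tag{6.9}$$

We may take $r_1$ so small that $q_*<\frac23$ at all radii up to $r_1$. Fix $\lambda\ge2$. We have the following bounds for large $M$.

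* For $R\le\lambda\varrho$, theorem 6.2 gives $D(R)\ge0$.
* For $R\le r_1$ and $q\le\frac23$, we have $w_R(q)\le Ke^{-cMR^m}$. By (2.1), $D(R)\ge-KRe^{-cMR^m}$.
* For $R\ge r_1$ and $x\in B$, the probability $\omega^B_x(R)$ of $B_x(R)$ under the uniform law on $B$ is at least some $\omega_0>0$. So $D(R)\ge-Ke^{-cM}$.
* For $R\ge2$, clearly $D(R)\ge0$.

The constants do not depend on $\lambda$. As $\lambda$ is arbitrary, (6.9) forces $\int_\varrho^{2\varrho}R^{\alpha-1}D(R)\,dR=o(\varrho^{\alpha+1})$. Let $r$ minimize the continuous function $D$ on $[\varrho,2\varrho]$. Then $D(r)=o(r)$.

At this radius, $w_r$ is a member of a fixed class $\mathcal W_L$ multiplied by a factor bounded above and below. Proposition 6.1 therefore applies. By part (ii),

$$\int_0^{\lambda\varrho}R^{\alpha-1}D(R)\,dR\ge c\varrho^\alpha\mathcal G.\tag{6.10}$$

Levels $q>\frac23$ contribute non-negatively to $D(R)$ when $R\le r_1$. Part (iii) thus gives

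$$\int_{\lambda\varrho}^{r_1}R^{\alpha-1}D(R)\,dR\ge-K\varrho^\alpha\mathcal G\int_\lambda^\infty s^{\alpha_0+2}e^{-cs^m}ds.\tag{6.11}$$

Now let $r_1\le R\le2$. Multiply the function $F$ of (2.3) by a fixed smooth cut-off, to obtain $\tilde F\le F$ which vanishes on $[0,\omega_0/2]$ and equals $F$ on $[\omega_0,1]$. Its $C^2$ norm is $O(e^{-cM})$. By Taylor's theorem,

$$V_mD(R)\ge\int\phi\,\tilde F(\omega_x)-\int_B\tilde F(\omega_x^B)=\int(\phi-1_B)\,U+O\big(e^{-cM}\|\phi-1_B\|_1^2\big),$$

where

$$U(x)=\tilde F(\omega_x^B(R))+\frac1{V_m}\int_{B\cap B_x(R)}\tilde F'(\omega_y^B(R))\,dy.$$

The function $U$ is radial, and both its supremum and its Lipschitz constant are $O(e^{-cM})$. Since $\int(\phi-1_B)=0$, we may subtract from $U$ its value on $S$. Part (i) then gives $D(R)\ge-Ke^{-cM}\mathcal G/r$, so this range contributes at least $-o(\varrho^\alpha\mathcal G)$.

Choose $\lambda$ so large that the loss in (6.11) is less than half the gain in (6.10). Using part (i) once more, we obtain

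$$\int_0^\infty R^{\alpha-1}D(R)\,dR\ge c\varrho^\alpha\mathcal G\ge c\varrho^{\alpha+1}\Delta(\phi)^2,$$

which contradicts (6.9). ■

## 7. Discussion

### (*a*) *The need for a threshold*

For $k=1$ the ball is optimal when $M=2$ and when $M$ is large, and one might expect it to be optimal in between. This is false.

**Proposition 7.1.** *Fix $m\ge2$ and $k$, and let $C$ be a spherical shell of volume $V_m$ and outer radius $R>1$. For every sufficiently small $a>0$ and all sufficiently large $M$, we have $\mathcal E_C(d_{M,k}^{\,aM})<\mathcal E_B(d_{M,k}^{\,aM})$.*

*Proof.* Let $\omega_C(r)=\min_{x\in C}\omega_x(r)$. We have $(1-\omega)^{M-1}\le F(\omega)\le kM^k(1-\omega)^{M-k}$. Laplace's method applied to (2.3) therefore gives

$$\lim_{M\to\infty}\frac1M\log\mathcal E_C(d_{M,k}^{\,aM})=\max_r\big(a\log r+\log(1-\omega_C(r))\big),$$

and likewise for $B$.

Let $r_2$ be a third of the thickness of the shell. For $0<r\le r_2$, the minimum defining $\omega_C(r)$ is attained on the outer sphere, and it exceeds $\omega_B(r)$ because $R>1$. The maximum for $C$ over this range is thus strictly less than the maximum for $B$.

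For $r\ge r_2$, the expression for $C$ is at most $a\log(2R)+\log(1-\omega_C(r_2))$, which has a negative limit as $a\to0$. The maximum for $B$ tends to zero, as one sees by taking $r=a$. ■

The proof of theorem 6.3 uses compactness and gives no numerical value for $M_0$. We do not know whether the ball is optimal for every $M$ when the competitors are uniform distributions on convex bodies.

### (*b*) *Entropy estimation*

The entropy estimator of Kozachenko & Leonenko (1987), in its $k$th neighbour form, is $m$ times the sample mean of $\log d_{M,k}$, plus a constant depending only on $m$, $k$ and $M$. For a bounded set $C$ of volume $V_m$, divide (6.8) by $\alpha$ and let $\alpha\to0$. For $M\ge M_0(m,k)$ this gives

$$\mathcal E_C(\log d_{M,k})\ge\mathcal E_B(\log d_{M,k})+c\,\Delta(1_C)^2M^{-1/m}.$$

The two distributions have the same entropy, and the bias of the estimator is unchanged by dilations. At each such sample size, therefore, balls have strictly smaller bias than the uniform distribution on any other bounded set.

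## References

Alberti, G. & Bellettini, G. 1998 A non-local anisotropic model for phase transitions: asymptotic behaviour of rescaled energies. *Eur. J. Appl. Math.* **9**, 261–284.

Blaschke, W. 1918 Eine isoperimetrische Eigenschaft des Kreises. *Math. Z.* **1**, 52–57.

Cabré, X. 2020 Calibrations and null-Lagrangians for nonlocal perimeters and an application to the viscosity theory. *Ann. Mat. Pura Appl.* **199**, 1979–1995.

Carleman, T. 1919 Über eine isoperimetrische Aufgabe und ihre physikalischen Anwendungen. *Math. Z.* **3**, 1–7.

Cicalese, M. & Leonardi, G. P. 2012 A selection principle for the sharp quantitative isoperimetric inequality. *Arch. Ration. Mech. Analysis* **206**, 617–643.

Evans, D., Jones, A. J. & Schmidt, W. M. 2002 Asymptotic moments of near-neighbour distance distributions. *Proc. R. Soc. Lond.* A **458**, 2839–2849.

Figalli, A., Fusco, N., Maggi, F., Millot, V. & Morini, M. 2015 Isoperimetry and stability properties of balls with respect to nonlocal energies. *Commun. Math. Phys.* **336**, 441–507.

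Fuglede, B. 1989 Stability in the isoperimetric problem for convex or nearly spherical domains in $\mathbb R^n$. *Trans. Am. Math. Soc.* **314**, 619–638.

Kozachenko, L. F. & Leonenko, N. N. 1987 Sample estimate of the entropy of a random vector. *Probl. Inform. Transm.* **23**, 95–101.

Lieb, E. H. & Loss, M. 2001 *Analysis*, 2nd edn. Providence, RI: American Mathematical Society.

Liitiäinen, E., Lendasse, A. & Corona, F. 2010 A boundary corrected expansion of the moments of nearest neighbor distributions. *Random Struct. Algorithms* **37**, 223–247.

Maggi, F. 2012 *Sets of finite perimeter and geometric variational problems*. Cambridge University Press.

Pagliari, V. 2020 Halfspaces minimise nonlocal perimeter: a proof via calibrations. *Ann. Mat. Pura Appl.* **199**, 1685–1696.

Paouris, G. & Pivovarov, P. 2012 A probabilistic take on isoperimetric-type inequalities. *Adv. Math.* **230**, 1402–1422.

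Percus, A. G. & Martin, O. C. 1998 Scaling universalities of $k$th nearest neighbor distances on closed manifolds. *Adv. Appl. Math.* **21**, 424–436.
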